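\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eop}{~\raisebox{.5ex}{\fbox{}}}

\begin{document}

\title{\bf On the Confidence Coefficient of Parametric Bootstrap Intervals for Functions of a Mean Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a fixed sample size, the reliability of an interval is measured by its confidence coefficient. Wang, Yu and Zhang (2024) showed that the parametric bootstrap interval for a normal mean, with the $m_l$-th and $m_u$-th of $m$ ordered bootstrap estimates as its limits, has confidence coefficient $P_0=(m_u-m_l)/(m+1)$. We extend this result to functions of a mean vector of any dimension. For every measurable function with null level sets, the coverage probability averages to $P_0$, so the confidence coefficient never exceeds $P_0$. In a location model this bound holds for all such functions and all settings if and only if the estimation error is symmetric. The bound is attained by an infinite-dimensional class of nonlinear functions, including the inner product of two long mean vectors. Their coverage probability is strictly larger than $P_0$ at every parameter point, for every sample size, number of bootstrap samples and nominal level. For quadratic functions of large effective rank we find the sharp limit on the bias that can be tolerated at all levels, and we give a quadratic example in dimension three.
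\end{abstract}

\section{Introduction}

The bootstrap of Efron (1979) is most useful when the parameter of interest is a complicated function of the model parameters, because no pivot is then at hand. This is also the case in which its reliability is hardest to assess. The confidence coefficient is the infimum of the coverage probability (ICP) over the whole parameter space. Neither a pointwise limit theorem nor a simulation at finitely many points determines it.

Few confidence coefficients of bootstrap intervals are known. Wang (2013) found the value zero for functions of binomial proportions. Wang, Yu and Zhang (2024, Theorem 1) considered a normal mean with known variance and any estimator whose error has an even density. They proved that the parametric bootstrap interval has the constant coverage probability
\begin{equation}\label{p0}
P_0={m_u-m_l\over m+1},
\end{equation}
where the limits of the interval are the $m_l$-th and $m_u$-th of $m$ ordered bootstrap estimates. Their proof uses the fact that the parameter of interest is the mean itself. From this and other simple cases they doubted that a bootstrap interval can perform well in a complicated one.

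For nonlinear parameters, the closest results that we know are approximations. Efron (1985), Efron and Tibshirani (1998) and Shimodaira (2014) gave expansions for smooth functions of a normal mean vector in terms of the curvature of their level sets. Hall (1986) studied the effect of a fixed $m$. Paul and Kuchibhotla (2026) bounded the difference between the coverage probability and (\ref{p0}) by a Kolmogorov--Smirnov distance. These results do not give the sign of that difference over the whole parameter space, which is what the confidence coefficient requires.

This paper determines how (\ref{p0}) extends to a function $g(\mu)$ of a mean vector when the sample size $n$ is fixed. First, $P_0$ remains the average coverage probability for essentially every $g$, so that $ICP\le P_0$. Second, $ICP=P_0$ for a large class of nonlinear $g$, simultaneously for all $n$, $m$ and nominal levels. With a suitable $m$, the unadjusted bootstrap interval for such a parameter is therefore an exact confidence interval, even though the estimator may be biased and skewed.

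Section 2 derives the average coverage probability and the upper bound. Section 3 gives the nonlinear functions that attain the bound. Section 4 treats quadratic functions in more detail, and Section 5 is a discussion. The proofs are collected in the Appendix.

\section{A general approach to average the coverage probability of a parametric bootstrap interval}

\subsection{The average coverage probability in a parametric model}

Let the parameter space $\Theta$ carry a $\sigma$-finite measure $\lambda$. Let $Q$ be an estimator of $\theta$ that takes values in $\Theta$ and has a jointly measurable probability density function (PDF) $p(q\mid\theta)$ with respect to $\lambda$. The parameter of interest is $g(\theta)$, where $g$ is real, measurable and satisfies
\begin{equation}\label{null}
\lambda\{\theta: g(\theta)=a\}=0\quad\mbox{for every real } a.
\end{equation}
This condition rules out ties. It excludes, for example, a constant $g$, which is always covered.

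The $1-\alpha$ parametric bootstrap interval is obtained in four steps. i) Compute $Q$ from a sample of size $n$. ii) Draw a sample of size $n$ from the model with parameter $Q$, and compute its estimate $Q_1^B$ and $u_1=g(Q_1^B)$. iii) Do this independently $m$ times to obtain $u_1,\ldots,u_m$. iv) Report
$$C_g=[u_{(m_l)},u_{(m_u)}],\qquad m_l=[m\alpha/2]+1,\quad m_u=m+1-m_l,$$
where $[x]$ is the integer part of $x$. We assume $m_l<m_u$ throughout. Let $Cover_{C_g}(\theta)$ be the probability that $C_g$ contains $g(\theta)$, and let $ICP(C_g)$ be its infimum.

\begin{thm}\label{t-ave}
For every $g$ satisfying (\ref{null}), every $(n,m,\alpha)$ and every PDF $w$ on $\Theta$,
\begin{equation}\label{ave}
\Big|\int Cover_{C_g}(\theta)w(\theta)\lambda(d\theta)-P_0\Big|
\le {1\over2}\iint |w(\theta)p(q\mid\theta)-w(q)p(\theta\mid q)|\,\lambda(dq)\lambda(d\theta).
\end{equation}
\end{thm}

The right side involves none of $g$, $m$ and $\alpha$. It is zero if $p$ is symmetric in its arguments and $w$ is constant. This is the case for the mean direction of a von Mises--Fisher population with known concentration.

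The proof rests on exchangeability, as do the Monte Carlo tests of Besag and Clifford (1989). The related comparison of bootstrap and posterior distributions is discussed by Efron (2012).

\subsection{The confidence coefficient in a location model}

Now let $\theta=\mu\in R^d$, let $\lambda$ be Lebesgue measure, and suppose that $Q-\mu$ has a PDF $f$ that does not depend on $\mu$. There is no constant PDF on $R^d$, so we average over large cubes, as in the Hunt--Stein argument.

\begin{thm}\label{t-loc}
a) Suppose $f$ is even. For every $g$ satisfying (\ref{null}), every $(n,m,\alpha)$ and every cube $D$ with sides of length $L$ parallel to the axes,
\begin{equation}\label{cube}
\Big|{1\over L^d}\int_D Cover_{C_g}(\mu)d\mu-P_0\Big|\le E\min\Big\{1,{\|Q-\mu\|_1\over L}\Big\}.
\end{equation}
Consequently,
\begin{equation}\label{icp}
ICP(C_g)\le P_0\le\sup_\mu Cover_{C_g}(\mu).
\end{equation}
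b) Suppose $Q-\mu$ and $\mu-Q$ have different distributions. Then $ICP(C_g)>P_0$ for some $(m,\alpha)$ and some $g$ satisfying (\ref{null}).
\end{thm}

When $d=1$ and $g(\mu)=\mu$, the coverage probability is constant, and (\ref{icp}) reduces to formula (\ref{p0}) of Wang et al.\ (2024). Part a) allows any dimension and requires no smoothness of $g$. It applies to the coordinatewise mean, median or trimmed mean from any centrally symmetric location family with a density.

If $m\alpha/2$ is an integer, as for $(m,\alpha)=(1000,0.05)$, then $P_0<1-\alpha$. In that case no function $g$ satisfying (\ref{null}) has a correct confidence coefficient. If instead $(m+1)\alpha/2$ is an integer, as for $(m,\alpha)=(999,0.05)$, then $P_0=1-\alpha$. The question is then whether a nonlinear $g$ can attain the bound.

\section{The parametric bootstrap interval for a nonlinear function of a normal mean vector}

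From now on the sample comes from $N_d(\mu,\sigma^2I)$ with a known $\sigma$, and $Q$ is the sample mean. Put $\tau=\sigma/\sqrt n$. Any known nonsingular covariance matrix reduces to this case by a linear change of coordinates. We write $|x|$ for the Euclidean norm of a vector, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms of a matrix.

\begin{thm}\label{t-main}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $g$ be twice continuously differentiable on $R^d$. Suppose that, for some matrix $M\ne0$ and all $x$,
\begin{equation}\label{cond}
\|\nabla^2g(x)-M\|_F\le{1\over2}\|M\|_F\quad\mbox{and}\quad
\|\nabla^2g(x)\|+|\tr\nabla^2g(x)|\le\epsilon_0\|M\|_F.
\end{equation}
Then, for every $(\sigma,n,m,\alpha)$,
$$Cover_{C_g}(\mu)>P_0\ \mbox{ for all }\mu\in R^d,\qquad\mbox{and}\qquad ICP(C_g)=P_0.$$
\end{thm}

The first example is the inner product $g(\mu)=\sum_{i=1}^p\mu_i\mu_{p+i}$. Its Hessian has operator norm one, trace zero and Frobenius norm $\sqrt{2p}$, so (\ref{cond}) holds once $p$ exceeds an absolute constant. The second example is $\sum_{i=1}^p(\mu_i^2-\mu_{p+i}^2)$, which compares the strengths of two signals. For large $p$, one may add to either example any twice continuously differentiable function whose Hessian has eigenvalues with absolute sum at most one.

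The proof weighs two effects of nonlinearity. Let $\Phi$ and $\phi$ be the standard normal distribution function and PDF, let $Z\sim N(0,1)$, and define
$$T=\Phi^{-1}\big(P(u_1\le g(\mu)\mid Q)\big).$$
The interval covers $g(\mu)$ when the number of $u_j$'s below $g(\mu)$ is in $[m_l,m_u-1]$. Hence
\begin{equation}\label{J}
Cover_{C_g}(\mu)=EJ(T),\qquad J(z)=F_B(m_u-1,m,\Phi(z))-F_B(m_l-1,m,\Phi(z)),
\end{equation}
where $F_B(\cdot,m,p)$ is the distribution function of $Bino(m,p)$. For a linear $g$, $T$ is standard normal and $EJ(Z)=P_0$. For a nonlinear $g$, bias and skewness move the center of $T$, which lowers the coverage probability. On the other hand, the bending of the level set contracts $T$, which raises it. Under (\ref{cond}), the contraction is the larger effect at every quantile of $|T|$.

\section{The parametric bootstrap interval for a quadratic function of a normal mean vector}

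\subsection{The coverage probability and the curvature of the level set}

Let $g$ be a polynomial of degree two with Hessian $M\neq0$. At a point with $\nabla g(\mu)\ne0$, let $\Pi$ be the orthogonal projection onto the hyperplane perpendicular to $\nabla g(\mu)$. Define
$$R(\mu)={(\tr\,\Pi M\Pi)^2-\|\Pi M\Pi\|_F^2\over|\nabla g(\mu)|^2}\quad\mbox{and}\quad K={1\over2}E[(1-Z^2)J(Z)].$$
The quantity $R(\mu)$ is the scalar curvature of the level set of $g$ through $\mu$.

\begin{thm}\label{t-exp}
We have $K>0$, and there is a constant $C_m$, depending only on $m$, such that
\begin{equation}\label{exp}
|Cover_{C_g}(\mu)-P_0+K\tau^2R(\mu)|\le C_m\Big\{{\tau(\|M\|_F+|\tr M|)\over|\nabla g(\mu)|}\Big\}^4.
\end{equation}
\end{thm}

As $m\to\infty$, the leading term agrees with the one that follows from the expansions of Efron (1985) and Efron and Tibshirani (1998). What we need in addition is the remainder bound, which holds for every $\mu$, $n$ and $d$. It gives two statements about confidence coefficients.

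a) Suppose $|\tr M|>\|M\|_F+\|M\|$. Since $|\tr\,\Pi M\Pi|\ge|\tr M|-\|M\|$ and $\|\Pi M\Pi\|_F\le\|M\|_F$, the numerator of $R(\mu)$ is bounded below by a positive constant. Taking $|\nabla g(\mu)|$ large in (\ref{exp}) shows that $ICP(C_g)<P_0$ for every $(n,m,\alpha)$. So a restriction on the trace, as in (\ref{cond}), is necessary.

b) Let $d=3$ and $g(\mu)=\mu_3-\beta\mu_1\mu_2$. Then $R(\mu)=-2\beta^2/|\nabla g(\mu)|^4$, $\tr M=0$ and $\|M\|_F^2=2\beta^2$. Therefore
$$Cover_{C_g}(\mu)-P_0\ge{2K\beta^2\tau^2-4C_m\beta^4\tau^4\over|\nabla g(\mu)|^4}\quad\mbox{for all }\mu\in R^3.$$
If $0<\beta^2\sigma^2/n<K/(2C_m)$, then the coverage probability exceeds $P_0$ everywhere, and $ICP(C_g)=P_0$ by (\ref{icp}). Thus, for any given $(n,m,\alpha)$, the conclusion of Theorem~\ref{t-main} already occurs in dimension three.

\subsection{The largest bias that preserves the confidence coefficient}

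The bias of $g(Q)$ is $\tau^2\tr M/2$. The next result finds how large it may be when no eigenvalue of $M$ dominates. Let
$$\rho_0=\sqrt{(\log3)/2}=0.741\ldots.$$

\begin{thm}\label{t-sharp}
a) Let $0\le\rho<\rho_0$. For every $(m,\alpha)$ there is an $\epsilon>0$ with the following property. If $g$ is a quadratic function, in any dimension, with $|\tr M|\le\rho\|M\|_F$ and $\|M\|\le\epsilon\|M\|_F$, then $Cover_{C_g}(\mu)>P_0$ for all $(\mu,\sigma,n)$, and $ICP(C_g)=P_0$.

b) Let $\rho>\rho_0$. There are $(m,\alpha)$ and $\epsilon>0$ with the following property. If $g(\mu)=\mu'M\mu/2$ with $M\neq0$, $|\tr M|=\rho\|M\|_F$ and $\|M\|\le\epsilon\|M\|_F$, then $ICP(C_g)<P_0$ for all $(\sigma,n)$.
\end{thm}

Compared with Theorem~\ref{t-main}, part a) has the best constant for the trace, but its $\epsilon$ may depend on $(m,\alpha)$.

\section{Discussion}

The value $P_0$ was derived for a single normal mean, but it governs the parametric bootstrap interval much more widely: i) it is the average coverage probability for every function with null level sets in a symmetric location model; ii) it is therefore an upper bound on the confidence coefficient, and symmetry is exactly the condition for this; iii) it is the confidence coefficient for the nonlinear functions of Theorem~\ref{t-main}; iv) for a quadratic function, the sign of the coverage error at points with a large gradient is decided, to leading order, by the scalar curvature of the level set.

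Two practical points follow. First, in these models one should choose $m$ so that $P_0\ge1-\alpha$, since otherwise the confidence coefficient is wrong whatever the function. Second, an average coverage probability close to $P_0$ over a wide region is no evidence of reliability. By (\ref{cube}) it occurs even for $g(\mu)=|\mu|^2$, whose coverage probability at $\mu=0$ is zero.

The results have limits. We have not computed $\epsilon_0$, and the value given by the proof is small, so Theorem~\ref{t-main} concerns high dimensions. We do not know the smallest $p$ for which its conclusion holds for the inner product. Sections 3 and 4 assume a known variance, and we have not studied the expected length.

\section{APPENDIX}

The function $J$ in (\ref{J}) is even, because $m_l+m_u=m+1$. The derivative of $F_B(m_u-1,m,h)-F_B(m_l-1,m,h)$ in $h$ is
$$m{m-1\choose m_l-1}\{h(1-h)\}^{m_l-1}\{(1-h)^{m_u-m_l}-h^{m_u-m_l}\},$$
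so $J$ is strictly decreasing on $[0,\infty)$. Hence, for any random variable $T$,
\begin{equation}\label{dom}
P(|T|\le z)>P(|Z|\le z)\mbox{ for all }z>0\quad\mbox{implies}\quad EJ(T)>P_0.
\end{equation}

{\it Proof of Theorem~\ref{t-ave}.}
Let $\chi(\theta,q)\in[0,1]$ be the conditional probability, given $Q=q$, that $C_g$ contains $g(\theta)$. Then
$$\int Cover_{C_g}(\theta)w(\theta)\lambda(d\theta)=\iint\chi(\theta,q)w(\theta)p(q\mid\theta)\lambda(dq)\lambda(d\theta).$$
Fix $q$ and draw $\theta$ from $p(\cdot\mid q)$, independently of the bootstrap samples. Then $g(\theta),u_1,\ldots,u_m$ are i.i.d., and they have no ties by (\ref{null}). The rank of $g(\theta)$ is thus uniform on $\{1,\ldots,m+1\}$. The interval contains $g(\theta)$ for the ranks $m_l+1,\ldots,m_u$, so
$$\iint\chi(\theta,q)w(q)p(\theta\mid q)\lambda(d\theta)\lambda(dq)=P_0.$$
The two displays are expectations of $\chi$ under two PDFs on $\Theta^2$. They differ by at most the total variation distance, which is the right side of (\ref{ave}).\eop

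\medskip
{\it Proof of Theorem~\ref{t-loc}.}
a) Take $w$ uniform on $D$. Since $f$ is even, the right side of (\ref{ave}) equals $\int f(x)L^{-d}\lambda\{D\setminus(D+x)\}dx$. Also $L^{-d}\lambda\{D\setminus(D+x)\}\le\min\{1,\|x\|_1/L\}$. This proves (\ref{cube}), and letting $L\to\infty$ gives (\ref{icp}).

b) By the Cram\'er--Wold theorem, $\zeta=e'(Q-\mu)$ is not symmetric for some unit vector $e$. Let $F$ be its distribution function, which is absolutely continuous. Put
$$U=P(e'Q_1^B\le e'\mu\mid Q)=F(-\zeta).$$
If $U$ were uniform, $-\zeta$ would have distribution function $F$. So $U$ is not uniform. Replacing $e$ by $-e$ changes $U$ into $1-U$. We may therefore assume that $P(U<1-\alpha)>1-\alpha$ for some $\alpha\in(0,1)$ with $P(U=1-\alpha)=0$.

Let $g_N(x)=(-1)^{[Ne'x]}\exp(e'x)$. Its level sets lie in hyperplanes, so (\ref{null}) holds. The integral of $(-1)^{[Nt]}$ over any interval is at most $1/N$ in absolute value. Approximating the PDF of $\zeta$ in $L^1$ by step functions gives
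$$\sup_{a,b}\Big|\int_a^\infty(-1)^{[N(t+b)]}dF(t)\Big|\to0\quad\mbox{as }N\to\infty.$$
It follows that $P(g_N(Q_1^B)\le g_N(\mu)\mid Q)$ equals $(1+U)/2+o(1)$ if $g_N(\mu)>0$ and $(1-U)/2+o(1)$ if $g_N(\mu)<0$, uniformly in $(\mu,Q)$. So the coverage probability converges, uniformly in $\mu$, to
$$E[F_B(m_u-1,m,(1-U)/2)-F_B(m_l-1,m,(1-U)/2)].$$
As $m\to\infty$, this tends to $P(U<1-\alpha)$, while $P_0\to1-\alpha$. Choose $m$ large and then $N$ large.\eop

\medskip
The proof of Theorem~\ref{t-main} uses two lemmas and three known facts about a standard normal vector $\xi$. For (G1) and (G2), see Boucheron, Lugosi and Massart (2013).

(G1) The Poincar\'e inequality states that $\Var\,u(\xi)\le E|\nabla u(\xi)|^2$. If $u$ is 1-Lipschitz, then $P(u(\xi)>Eu(\xi)+t)\le e^{-t^2/2}$ for $t>0$.

(G2) Let $A^h$ be the set of points within distance $h$ of a Borel set $A$. Then $P(\xi\in A^h)\ge\Phi(\Phi^{-1}(P(\xi\in A))+h)$. This is the isoperimetric inequality of Borell (1975) and Sudakov and Tsirelson (1978).

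(G3) Let $u$ be twice continuously differentiable, and let $u(\xi)$ have a finite fourth moment and variance $v>0$. The total variation distance between $u(\xi)$ and $N(Eu(\xi),v)$ is at most $2\sqrt5\,(E|\nabla u|^4)^{1/4}(E\|\nabla^2u\|^4)^{1/4}/v$ (Chatterjee 2009, Theorem 2.2).

Below, $C$ denotes an absolute constant whose value may change, and $c_1,c_2,c_3,C_1$ are fixed positive absolute constants. None of them depends on the dimension or on $k$.

\begin{lem}\label{l-fold}
If $a>1$ and $\delta^2<2\log a$, then $\Phi(\delta+az)-\Phi(\delta-az)>2\Phi(z)-1$ for all $z>0$. If $\delta^2>2\log a$, the reverse strict inequality holds for small $z>0$.
\end{lem}

{\it Proof.}
The two sides agree at $z=0$ and at $z=\infty$. The logarithm of the ratio of their derivatives is
$$\log a-\delta^2/2+\log\cosh(a\delta z)-(a^2-1)z^2/2.$$
This is concave in $z^2$ and tends to $-\infty$. If it is positive at zero, it changes sign exactly once. The difference of the two sides then increases first and afterwards decreases to zero, so it is positive. If it is negative at zero, the difference is negative for small $z$.\eop

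\begin{lem}\label{l-mom}
Let $k\ge4$. Suppose $u$ is twice continuously differentiable, $\|\nabla^2u\|\le1$ and $\|\nabla^2u\|_F\le3k/2$ everywhere, and $\|E\nabla^2u(\xi)\|_F\ge k/4$. Put $v=\Var\,u(\xi)$. Then

i) $k^2+E|\nabla u(\xi)|^2\le Cv$;

ii) $\sup_t|P(u(\xi)\le t)-\Phi((t-Eu(\xi))/\sqrt v)|\le C/\sqrt v$;

iii) $P(|u(\xi)|\ge k/8)\ge c_1$.
\end{lem}

{\it Proof.}
Projecting $u$ on the Hermite polynomials of degrees one and two gives
$$v\ge|E\nabla u|^2+\|E\nabla^2u\|_F^2/2\ge|E\nabla u|^2+k^2/32.$$
Applying (G1) to each partial derivative gives $E|\nabla u|^2\le|E\nabla u|^2+9k^2/4$. This proves i). Since $|\nabla u|$ is 1-Lipschitz, (G1) and i) give $E|\nabla u|^4\le Cv^2$. Then ii) follows from (G3).

Let $u_0=u-Eu$. The Poincar\'e inequality for $u_0^2$ gives
$$Eu_0^4\le v^2+4E[u_0^2|\nabla u|^2]\le v^2+Eu_0^4/2+8E|\nabla u|^4.$$
Hence $Eu_0^4\le Cv^2$ and $Eu^4\le C(Eu^2)^2$. The Paley--Zygmund inequality yields $P(u^2\ge Eu^2/2)\ge c_1$. Since $Eu^2\ge k^2/32$, iii) follows.\eop

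\medskip
{\it Proof of Theorem~\ref{t-main}.}
Almost everywhere on a level set of $g$ we have $\nabla g=0$, and hence also $\nabla^2g=0$. Since (\ref{cond}) excludes $\nabla^2g=0$, condition (\ref{null}) holds. By (\ref{icp}), it suffices to prove $Cover_{C_g}(\mu)>P_0$ at a given $\mu$.

Put $k=1/\epsilon_0$, which will be a sufficiently large absolute constant. Replace $g$ by
$$x\mapsto\{g(\mu+\tau x)-g(\mu)\}/(\tau^2\epsilon_0\|M\|_F).$$
We may then assume that $\mu=0$, $\tau=1$, $g(0)=0$ and
$$\|\nabla^2g\|\le1,\qquad|\tr\nabla^2g|\le1,\qquad\|\nabla^2g-M\|_F\le k/2,\qquad\|M\|_F=k.$$
Every average $\bar M$ of Hessians of $g$ has $\|\bar M\|_F\ge k/2$ and $\|\bar M\|\le1$. Compressing $\bar M$ to a hyperplane lowers $\|\bar M\|_F^2$ by at most two. So Lemma~\ref{l-mom} applies to every translate of $g$, and to its restriction to any hyperplane.

Let $X$ and $\xi$ be independent standard normal vectors. Define
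$$A=\{g\le0\},\qquad H(x)=P(x+\xi\in A),\qquad T(x)=\Phi^{-1}(H(x)).$$
The Hessian at zero is indefinite, because its trace is smaller in absolute value than its Frobenius norm. So $g$ takes both signs, $0<H<1$, and $T$ is smooth. The coverage probability is $EJ(T(X))$. Define also
$$G(z)=P(T(X)\le z),\qquad\Psi=\Phi^{-1}\circ G,\qquad\delta=\Psi(0),$$
$$s(x)=\{k^2+E|\nabla g(x+\xi)|^2\}^{1/2},\qquad s_0=s(0),\qquad z_0=s_0/k\ge1.$$
The function $s$ is 1-Lipschitz by Minkowski's inequality.

{\it Step 1: the center of $T(X)$.} The bias satisfies
$$b(x)=Eg(x+\xi)-g(x)={1\over2}\int_0^1E\,\tr\nabla^2g(x+\sqrt t\,\xi)dt\in[-1/2,1/2].$$
Let $v(x)=\Var\,g(x+\xi)\ge k^2/32$. By Lemma~\ref{l-mom} ii),
$$\big|H(x)-\Phi\big(-\{g(x)+b(x)\}/\sqrt{v(x)}\big)\big|\le C/\sqrt{v(x)}.$$
So there is a $C_1$ such that, for all large $k$, $g(x)\ge C_1$ implies $H(x)<1/2$, and $g(x)\le-C_1$ implies $H(x)>1/2$. Therefore
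$$P(g(X)\ge C_1)\le G(0)\le P(g(X)>-C_1).$$
Now apply Lemma~\ref{l-mom} i) and ii) to $g$ itself, using $|Eg(X)|\le1/2$. This gives $|G(0)-1/2|\le C/s_0$, and hence
\begin{equation}\label{shift}
|\delta|\le C/(kz_0).
\end{equation}

{\it Step 2: the size of $s(X)$.} Integration by parts gives
$$|E\nabla g(X+\xi)-E\nabla g(X)|=|E\nabla b(X)|=|E[Xb(X)]|\le1/2.$$
Applying (G1) to each coordinate of $\nabla g(X+\xi)$, we obtain
$$Es(X)^2\le k^2+9k^2/2+(|E\nabla g(X)|+1/2)^2\le9s_0^2.$$
Since $s$ is 1-Lipschitz,
\begin{equation}\label{tail}
P(s(X)>4s_0)\le\eta,\qquad\mbox{where }\eta=e^{-s_0^2/2}=e^{-k^2z_0^2/2}.
\end{equation}

{\it Step 3: the gradient of $T$.} We show that $|\nabla T|\le1$ everywhere, and that
\begin{equation}\label{contr}
|\nabla T(x)|\le1-\gamma\quad\mbox{if }|T(x)|\le2z_0\mbox{ and }s(x)\le6s_0,\qquad\mbox{where }\gamma=c_3/z_0^2<1.
\end{equation}
The first bound is due to Bakry and Ledoux (1996). For the second we measure the distance of $A$ from a half-space through its center of mass, an idea used by Eldan (2015).

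Fix $x$ with $\nabla H(x)\neq0$. Put $t=T(x)$ and $e=-\nabla H(x)/|\nabla H(x)|$. Write $\xi=Ve+W$ with $W\perp e$, so that $V\sim N(0,1)$ is independent of $W$. We have $\nabla H(x)=E[\xi1_A(x+\xi)]$, $E1_A(x+\xi)=\Phi(t)$ and $E[V1_{\{V\le t\}}]=-\phi(t)$. Hence
\begin{equation}\label{def}
\phi(t)\{1-|\nabla T(x)|\}=E\big[(V-t)\{1_A(x+\xi)-1_{\{V\le t\}}\}\big].
\end{equation}
The integrand equals $|V-t|$ where the two indicators differ and is zero elsewhere. So $|\nabla T|\le1$.

Now assume the conditions in (\ref{contr}), and put $Y=x+te+W$. Lemma~\ref{l-mom} iii), applied on the hyperplane, gives $P(|g(Y)|\ge k/8)\ge c_1$. Since $\nabla g$ is 1-Lipschitz,
$$E|\nabla g(Y)|\le s(x)+E|V-t|\le9s_0.$$
By Markov's inequality, with probability at least $c_1/2$ we have both $|g(Y)|\ge k/8$ and $|\nabla g(Y)|\le18s_0/c_1$.

Put $h_0=c_2/z_0=c_2k/s_0$, with $c_2\le1$ small enough. On the above event, $|g(Y+he)-g(Y)|<k/8$ for $|h|\le h_0$, so $1_A(Y+he)$ is constant for these $h$. The two indicators in (\ref{def}) then differ either for all $V\in(t-h_0,t)$ or for all $V\in(t,t+h_0)$. Since $|t|h_0\le2$, the right side of (\ref{def}) is at least
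$${c_1\over2}\int_0^{h_0}h\,\phi(|t|+h)dh\ge{c_1\over4}e^{-5/2}h_0^2\,\phi(t).$$
This proves (\ref{contr}).

{\it Step 4: the quantiles of $T(X)$.} By (G2) and $|\nabla T|\le1$,
\begin{equation}\label{mono}
\Psi(z+h)\ge\Psi(z)+h\quad\mbox{for all }z\mbox{ and all }h>0.
\end{equation}
We improve this on $[-z_0,z_0]$. By (\ref{tail}), there is an $r\in[4s_0,5s_0]$ at which the distribution function of $s(X)$ has a derivative not exceeding $\eta$. Fix $|z|\le z_0$ at which $G$ is differentiable, and let $B=\{T\le z,\ s\le r\}$.

Take $0<h\le1/2$, $x\in B$ and $|\tilde x-x|\le h$. Then $s(\tilde x)\le r+h$. If $T(x)\le z-h$, then $T(\tilde x)\le z$. Otherwise (\ref{contr}) applies along the segment from $x$ to $\tilde x$. In both cases $T(\tilde x)\le z+(1-\gamma)h$. Thus
$$P(X\in B^h\setminus B)\le G(z+(1-\gamma)h)-G(z)+P(r<s(X)\le r+h).$$
Let $\mathcal I=\phi\circ\Phi^{-1}$. Divide by $h$, let $h\to0$ and use (G2). This gives
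$$\mathcal I(P(X\in B))\le(1-\gamma)G'(z)+\eta.$$
The function $\mathcal I$ is concave with $\mathcal I(0)=0$, so it is subadditive. Also $\mathcal I(p)\le\sqrt p$ by the Cauchy--Schwarz inequality, and $0\le G(z)-P(X\in B)\le\eta$ by (\ref{tail}). Hence
$$(1-\gamma)G'(z)\ge\mathcal I(G(z))-2\sqrt\eta.$$
For large $k$ we have $2\sqrt\eta\le\gamma\phi(3z_0)/2$, whatever the value of $z_0\ge1$. Put $a=1+\gamma/2$. At almost every $z\in[-z_0,z_0]$ with $|\Psi(z)|\le3z_0$, we then have
$$\Psi'(z)={G'(z)\over\mathcal I(G(z))}\ge{1-\gamma/2\over1-\gamma}\ge a.$$
It follows that
\begin{equation}\label{quant}
\Psi(z)\ge\delta+az\quad\mbox{and}\quad\Psi(-z)\le\delta-az\qquad\mbox{for }0<z\le z_0.
\end{equation}
Indeed, if $\Psi(z)>3z_0$, the first inequality holds because $|\delta|\le1$ and $a\le2$. Otherwise $|\Psi|\le3z_0$ on $[0,z]$, and the increment of a monotone function is at least the integral of its derivative. The second inequality is proved in the same way.

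{\it Step 5: comparison of the two effects.} By (\ref{shift}) and $\gamma=c_3/z_0^2$, for large $k$,
$$\delta^2<\gamma/2\le2\log a\quad\mbox{and}\quad|\delta|<\gamma z_0/2.$$
The powers of $z_0$ cancel in both comparisons. So the required size of $k$, here as in the earlier steps, is absolute.

For $0<z\le z_0$, (\ref{quant}) and Lemma~\ref{l-fold} give
$$P(|T(X)|\le z)\ge G(z)-G(-z)>2\Phi(z)-1.$$
For $z>z_0$, (\ref{mono}) and (\ref{quant}) give $\Psi(z)\ge z+\delta+\gamma z_0/2>z$, and likewise $\Psi(-z)<-z$. So the same inequality holds. Now apply (\ref{dom}).\eop

\medskip
{\it Proof of Theorem~\ref{t-exp}.}
Both $1-Z^2$ and $J(Z)$ are strictly decreasing in $|Z|$, and $E(1-Z^2)=0$. So $K>0$.

Multiply $g$ by a positive constant so that $\|M\|_F+|\tr M|=1$. Put $\kappa=\tau/|\nabla g(\mu)|$ and $e=\nabla g(\mu)/|\nabla g(\mu)|$. The $O$-terms below have constants depending only on $m$. We may assume $\kappa\le1/16$, since otherwise (\ref{exp}) holds for a large $C_m$.

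Write $Q_j^B=\mu+\tau S_j$, where $S_j=\xi_0+\xi_j$ for independent standard normal vectors $\xi_0,\ldots,\xi_m$. Decompose $S_j=V_je+W_j$ with $W_j\perp e$. The vector $V=(V_1,\ldots,V_m)$ is independent of the $W_j$'s. Put $q_j=W_j'MW_j/2$ and $l_j=e'MW_j$. Each moment of $q_j$ and $l_j$ is bounded by a constant depending only on its order.

The sign of $u_j-g(\mu)$ is that of $\psi_j(V_j)$, where
$$\psi_j(v)=v+\kappa\{q_j+l_jv+(e'Me)v^2/2\}.$$
Suppose $|q_j|,|l_j|\le\kappa^{-1/2}$. Then $\psi_j'\ge1/2$ on $|v|\le\kappa^{-1/2}$, and $\psi_j$ has exactly one zero $-t_j$ there, with $|t_j|\le2\kappa|q_j|$. In the other case set $t_j=0$. The probability that some $|q_j|$, $|l_j|$ or $|V_j|$ exceeds $\kappa^{-1/2}$ decays faster than any power of $\kappa$. Iterating the equation $t_j=\kappa q_j-\kappa l_jt_j+\kappa(e'Me)t_j^2/2$ once gives
\begin{equation}\label{root}
t_j=\kappa q_j-\kappa^2q_jl_j+r_j,\qquad(Er_j^4)^{1/4}=O(\kappa^3).
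\end{equation}

For $x\in R^m$, let $\Gamma(x)$ be the probability that the number of negative coordinates of $V+x$ lies in $[m_l,m_u-1]$. Then
$$Cover_{C_g}(\mu)=E\Gamma(t_1,\ldots,t_m)+O(\kappa^4).$$
The function $\Gamma$ is even and invariant under permutations, with $\Gamma(0)=P_0$. Its derivatives of each order are bounded, because $V$ is nonsingular normal. So, for some $a_1$ and $a_2$,
$$\Gamma(x)=P_0+{a_1\over m}\sum_jx_j^2+{a_2\over m(m-1)}\sum_{i\ne j}x_ix_j+O(|x|^4).$$

Two identities determine the coefficients. First, $\Gamma(h,\ldots,h)=EJ(Z+h)=P_0-Kh^2+O(h^4)$, so $a_1+a_2=-K$. Second, let $\tilde V$ be an independent copy of $V$. Then $V+h\tilde V$ is distributed as $\sqrt{1+h^2}\,V$, so $E\Gamma(h\tilde V)=P_0$ for all $h$. As $EV_1^2=2$ and $EV_1V_2=1$, this gives $2a_1+a_2=0$. Hence $a_1=K$ and $a_2=-2K$.

Now substitute (\ref{root}). The terms in $\kappa^3$ are odd polynomials in $(W_1,\ldots,W_m)$ and have mean zero. Therefore
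$$Cover_{C_g}(\mu)=P_0+K\kappa^2(Eq_1^2-2Eq_1q_2)+O(\kappa^4).$$
With $B=\Pi M\Pi$, we have $Eq_1=\tr B$, $\Var\,q_1=2\|B\|_F^2$ and $\mathrm{Cov}(q_1,q_2)=\|B\|_F^2/2$. So $Eq_1^2-2Eq_1q_2=\|B\|_F^2-(\tr B)^2$, which gives (\ref{exp}).\eop

\medskip
{\it Proof of Theorem~\ref{t-sharp}.}
a) Suppose no such $\epsilon$ exists. Then there is a sequence of problems with $Cover_{C_g}(\mu)\le P_0$, $|\tr M|\le\rho\|M\|_F$ and $\|M\|/\|M\|_F\to0$. Rescale so that $\tau=1$ and $\|M\|_F=1$. Along a subsequence, $\tr M\to\rho_1\in[-\rho,\rho]$ and $|\nabla g(\mu)|\to b\in[0,\infty]$.

If $b=\infty$, Theorem~\ref{t-exp} gives
$$|\nabla g(\mu)|^2\{Cover_{C_g}(\mu)-P_0\}\to K(1-\rho_1^2)>0,$$
a contradiction.

If $b<\infty$, consider $u_j-g(\mu)=\nabla g(\mu)'S_j+S_j'MS_j/2$, with $S_j$ as in the previous proof. Their means, variances and covariances tend to $\rho_1$, $2b^2+2$ and $b^2+1/2$. Any fixed linear combination of them is a polynomial of degree at most two in a standard normal vector. Its variance is bounded, and the operator norm of its Hessian tends to zero. So its cumulants of order three and higher tend to zero. With $\nu=b^2+1/2$, the variables therefore converge jointly in distribution to
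$$\rho_1+\sqrt\nu\,Z_0+\sqrt{\nu+1}\,Z_j,\qquad j=1,\ldots,m,$$
where $Z_0,\ldots,Z_m$ are i.i.d.\ $N(0,1)$. Consequently,
\begin{equation}\label{lim}
Cover_{C_g}(\mu)\to EJ\Big({Z+\delta\over a}\Big),\qquad\delta={\rho_1\over\sqrt\nu},\quad a=\sqrt{1+1/\nu}.
\end{equation}
The inequality $\delta^2<2\log a$ is the same as $\rho_1^2<\nu\log(1+1/\nu)$. The right side increases in $\nu$ and equals $\rho_0^2$ at $\nu=1/2$, so the inequality holds. By Lemma~\ref{l-fold} and (\ref{dom}), the limit in (\ref{lim}) exceeds $P_0$, again a contradiction. The value of the ICP now follows from (\ref{icp}).

b) At $\mu=0$ the coverage probability does not depend on $\tau$. As $\|M\|/\|M\|_F\to0$, (\ref{lim}) holds with $\delta^2=2\rho^2$ and $a^2=3$. Here $\delta^2>2\log a$, so Lemma~\ref{l-fold} gives a $z>0$ with $P(|Z+\delta|\le az)<2\Phi(z)-1$. Take $1-\alpha=2\Phi(z)-1$. As $m\to\infty$, the limit in (\ref{lim}) tends to $P(|Z+\delta|\le az)$, while $P_0\to1-\alpha$. Fix $m$ so large that this limit is below $P_0$, and then take $\epsilon$ small.\eop

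\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bakry, D., and Ledoux, M. (1996). ``L\'evy--Gromov's Isoperimetric Inequality for an Infinite Dimensional Diffusion Generator,'' {\it Inventiones Mathematicae}, 123, 259--281.

Besag, J., and Clifford, P. (1989). ``Generalized Monte Carlo Significance Tests,'' {\it Biometrika}, 76, 633--642.

Borell, C. (1975). ``The Brunn--Minkowski Inequality in Gauss Space,'' {\it Inventiones Mathematicae}, 30, 207--216.

Boucheron, S., Lugosi, G., and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

Chatterjee, S. (2009). ``Fluctuations of Eigenvalues and Second Order Poincar\'e Inequalities,'' {\it Probability Theory and Related Fields}, 143, 1--40.

Efron, B. (1979). ``Bootstrap Methods: Another Look at the Jackknife,'' {\it Annals of Statistics}, 7, 1--26.

Efron, B. (1985). ``Bootstrap Confidence Intervals for a Class of Parametric Problems,'' {\it Biometrika}, 72, 45--58.

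Efron, B. (2012). ``Bayesian Inference and the Parametric Bootstrap,'' {\it Annals of Applied Statistics}, 6, 1971--1997.

Efron, B., and Tibshirani, R. (1998). ``The Problem of Regions,'' {\it Annals of Statistics}, 26, 1687--1718.

Eldan, R. (2015). ``A Two-Sided Estimate for the Gaussian Noise Stability Deficit,'' {\it Inventiones Mathematicae}, 201, 561--624.

Hall, P. (1986). ``On the Number of Bootstrap Simulations Required to Construct a Confidence Interval,'' {\it Annals of Statistics}, 14, 1453--1462.

Paul, M., and Kuchibhotla, A. K. (2026). ``On a Probability Inequality for Order Statistics with Applications to Bootstrap, Conformal Prediction, and More,'' arXiv:2604.15229.

Shimodaira, H. (2014). ``Higher-Order Accuracy of Multiscale-Double Bootstrap for Testing Regions,'' {\it Journal of Multivariate Analysis}, 130, 208--223.

Sudakov, V. N., and Tsirelson, B. S. (1978). ``Extremal Properties of Half-Spaces for Spherically Invariant Measures,'' {\it Journal of Soviet Mathematics}, 9, 9--18.

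Wang, W. (2013). ``A Note on Bootstrap Confidence Intervals for Proportions,'' {\it Statistics and Probability Letters}, 83, 2699--2702.

Wang, W., Yu, C., and Zhang, Z. (2024). ``On the Assessment of Bootstrap Intervals for Samples of Fixed Size,'' arXiv:2402.09397.

\endgroup
\end{document}
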